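# Multivariate Self-Regular Functions and a Newton-Type Method with Iteration Exponent Below 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-regular functions of Peng, Roos and Terlaky are univariate functions whose second derivative is comparable to a sum of powers. We extend the growth part of this condition to convex functions on $\mathbb R^n$. The resulting class is described by a degree $d$ and a constant $\nu$. It contains every convex polynomial of degree at most $d$, and its members need not be self-concordant. Put $\sigma=\frac{d-2}{3d-2}<\frac13$. For fixed $d$ and $\nu$, and in exact arithmetic, we minimize any such function to accuracy $\varepsilon$ in $\mathcal O(n^{\sigma}\log\frac{\Omega}{\varepsilon})$ iterations, where $\Omega$ bounds its variation on a known ball containing a minimizer. An iteration uses two parallel rounds of polynomially many evaluations of the function and its first two derivatives and, in the unconstrained case, a bounded number of $n\times n$ matrix operations. The method is randomized in general and deterministic for explicit polynomials. For $d>2$ and $\nu$ above a constant depending on $d$, no algorithm making polynomially many local oracle calls per round has a smaller exponent than $\sigma$. We also give a path-following method for $m$ self-regular constraints with a bounded feasible set. Started near the central path, it needs $\mathcal O(\sqrt m\,n^\sigma)$ iterations to halve the barrier parameter, after a logarithmic number of initial iterations.

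**Keywords:** Convex Optimization, Self-Regularity, Self-Concordance, Newton Method, Convex Polynomials, Interior Point Method, Parallel Complexity.

**AMS Subject Classification:** 90C25, 90C51, 90C60

## 1 Introduction

We consider the convex optimization problem
$$(CO)\qquad \min\{f(x):x\in X\},$$
where $f:\mathbb R^n\to\mathbb R$ is convex and twice continuously differentiable and $X$ is closed and convex. The standard route to a polynomial bound for Newton-type methods is self-concordance [19]. It requires the Hessian to be stable in its own norm, and this fails already for $f(t)=t^4$.

Peng, Roos and Terlaky [21] introduced a different condition, which involves only two derivatives. A self-regular function satisfies
$$\nu_1(t^{p-1}+t^{-1-q})\le\psi''(t)\le\nu_2(t^{p-1}+t^{-1-q}),\qquad t>0, \tag{1}$$
where $p$ is its growth degree and $q$ its barrier degree. They used such functions as proximity measures, and reduced the iteration bound of large-update methods for linear and semidefinite optimization from $\mathcal O(n\log\frac n\varepsilon)$ to $\mathcal O(\sqrt n\log n\log\frac n\varepsilon)$. They also compared self-regularity with self-concordance, and asked for similar algorithms for general convex optimization. We take up this question by imposing self-regularity on the *data* of the problem.

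Let us recall what is known. Cutting plane methods solve (CO) in about $n\log\frac1\varepsilon$ iterations. The universal and entropic barriers give about $\sqrt n\log\frac1\varepsilon$ iterations, but their derivatives are not explicit and the known implementations rely on random walks [1, 19]. For general Lipschitz convex functions, about $\sqrt n$ rounds are necessary even when polynomially many queries are made in each round [6, 17].

Convex polynomials are the basic example of functions with controlled growth. Their minimization over polyhedra was recently shown to be polynomial, by means of the ellipsoid method [22]. Interior point methods apply to special cases, such as sos-convex polynomials (see [23]) and cubics on their region of convexity [26].

Exponents below $\frac12$ are known for particular objectives. For $\ell_d$-regression, Adil, Kyng, Peng and Sachdeva [2] obtained the exponent $\frac{d-2}{3d-2}$ in the number of rows. Jambulapati, Liu and Sidford [11] obtained it in the number of variables, using Lewis weights. Bullins [7] obtained $\frac15$ for structured quartics, and Nesterov [18] studied general convex quartics through a condition number. The papers [2, 11] are the closest to ours. Their methods use the decomposition of the objective into powers of linear forms, which a general convex polynomial does not have.

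Our aim is to show that this exponent is a consequence of growth alone, and that growth alone gives nothing better. Definition 2.1 introduces $(d,\nu)$-self-regular functions on $\mathbb R^n$. Throughout,
$$\sigma:=\frac{d-2}{3d-2}.$$
For fixed $d$ and $\nu$ we prove the following.

* Problem (CO) is solved in $\mathcal O(n^\sigma\log\frac\Omega\varepsilon)$ iterations, given a ball that contains a minimizer and on which $f$ varies by at most $\Omega$ (Theorem 3.7). An iteration uses two parallel rounds of oracle calls and at most two quadratic programs over $X$. If $X=\mathbb R^n$, these reduce to linear systems. This covers all convex quartics with $\sigma=\frac15$ and all convex sextics with $\sigma=\frac14$.
* With $m$ self-regular constraints, a bounded feasible set and a starting point near the central path, each halving of the barrier parameter takes $\mathcal O(\sqrt m\,n^\sigma)$ iterations, after a logarithmic initialization (Theorem 4.3).
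* For $d>2$ and a suitable $\nu=\nu(d)$, any randomized algorithm making $Q$ local oracle calls per round needs a number of rounds of order $(n/\log(2nQ))^\sigma$ just to halve the error (Theorem 5.1). This is a black-box bound and does not apply to explicitly given polynomials.

The method replaces the Hessian by its average over a Gaussian neighborhood of the current point. When this model underestimates the function along a trial step, the neighborhood is widened by one direction. Each widening raises the smoothing error substantially, while self-regularity bounds the smoothing error of every subspace in terms of its dimension. Comparing the two estimates bounds the number of widenings.

Several ingredients are borrowed. The reduction to a constant-factor subproblem is the iterative refinement of [2]. Alternating between progress steps and changes of the model goes back to width reduction [8]. Our scaling plays the role of the Lewis weights in [11]. Gaussian smoothing was brought to parallel optimization in [6, 10], and its averaged Hessian is used in [12] and, with an adaptive covariance, in [13]. Growth conditions along lines are familiar from the theory of Remez inequalities [14].

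Section 2 introduces the function class. Section 3 presents the algorithm and its complexity, Section 4 treats functional constraints, and Section 5 proves the lower bound. Section 6 contains concluding remarks. Three technical proofs are placed in the appendix.

We write $\|\cdot\|$ for the Euclidean norm, $M[h]=h^TMh$, $\|h\|_M=M[h]^{1/2}$ and $H=\nabla^2f$. The letters $c$ and $C$ denote positive constants that depend only on $d$ and $\nu$ and may change from line to line. The same holds for constants in $\mathcal O(\cdot)$. The algorithms know $d$ and $\nu$ and work in exact real arithmetic.

## 2 Introduction to Multivariate Self-Regular Functions

### 2.1 Definition and Examples

**Definition 2.1** *Let $d\ge2$ and $\nu\ge1$ be real numbers. A convex function $f\in\mathcal C^2(\mathbb R^n)$ is $(d,\nu)$-self-regular if, for all $x,w\in\mathbb R^n$ and $s\in\mathbb R$,*
$$H(x+sw)\preceq\nu(1+|s|)^{d-2}\int_0^1H(x+tw)\,dt. \tag{2}$$

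**Proposition 2.2**

*(i) Nonnegative combinations and affine changes of variables preserve (2). Every convex quadratic satisfies (2).*

*(ii) If $g$ is $(d,\nu)$-self-regular and $\nu_1\nabla^2g\preceq\nabla^2f\preceq\nu_2\nabla^2g$ with $\nu_1>0$, then $f$ is $(d,\nu\nu_2/\nu_1)$-self-regular.*

*(iii) There is a constant $\nu_0(d)$ such that every convex polynomial of degree at most $d$, and every function $\|Ax-b\|^d$, is $(d,\nu_0(d))$-self-regular.*

**Proof:** Parts (i) and (ii) are immediate. For a convex polynomial, $t\mapsto H(x+tw)[h]$ is a nonnegative univariate polynomial of degree at most $d-2$. By equivalence of norms, its coefficients are bounded by a constant times its integral over $[0,1]$. This gives (2).

The Hessian of $\|Ax-b\|^d$ lies between $d\|Ax-b\|^{d-2}A^TA$ and $d-1$ times this matrix. If $\max(\|a\|,\|a'\|)=1$, then $\|a+sa'\|\le1+|s|$ and $\int_0^1\|a+ta'\|^{d-2}dt\ge c$. The second bound follows by compactness in the plane containing $a$ and $a'$. This gives (2) again. □

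Thus $\|Ax-b\|_d^d$ is self-regular, with a constant independent of the number of rows. So is a univariate function with $\psi''$ comparable to $1+|t|^{p-1}$, with $d=p+1$. This is condition (1) with the singular term replaced by a constant. Unlike self-concordance, condition (2) is unchanged when $f$ is multiplied by a positive number.

### 2.2 Fundamental Properties

In the rest of Sections 2 and 3, $f$ is $(d,\nu)$-self-regular. Reparametrizing the line in (2) shows that, for every interval $J\subseteq[0,1]$ of length at least $\frac14$,
$$H(x+sw)\preceq C(1+|s|)^{d-2}\int_JH(x+tw)\,dt. \tag{3}$$
Define
$$D(y;h):=f(y+h)-f(y)-\nabla f(y)^Th=\int_0^1(1-t)H(y+th)[h]\,dt .$$

**Lemma 2.3** *For all $y,h,w\in\mathbb R^n$ and $s\in\mathbb R$,*
$$H(y+sh)[h]\le C(1+|s|)^{d-2}D(y;h), \tag{4}$$
$$D(y;sh)\le Cs^2(1+|s|)^{d-2}D(y;h), \tag{5}$$
$$D(y;h+w)+D(y+w;h)\le C\big(D(y;h)+D(y;w)\big), \tag{6}$$
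$$\big(\nabla f(y+w)-\nabla f(y)\big)^Th\le\tfrac12D(y;w)+C_1D(y;h), \tag{7}$$
$$D(y;h)+\int_0^1H(y+tw)[h]\,dt\le C\int_0^1D(y+tw;th)\,dt, \tag{8}$$
*where $C_1\ge1$ depends only on $d$ and $\nu$. In particular, $D(y+w;-w)\le CD(y;w)$.*

**Proof:** Inequality (4) is (3) with $J=[0,\frac12]$, and integrating it gives (5). Convexity gives $D(y;h+w)\le\frac12D(y;2h)+\frac12D(y;2w)$, so (5) bounds the first term in (6). The second term is then bounded through the identity
$$D(y+w;h)+D(y+w;-h)=D(y;w+h)+D(y;w-h)-2D(y;w).$$
The last assertion of the lemma is the case $h=-w$.

For $s>0$, convexity and (6) show that $s$ times the left side of (7) is at most $C(D(y;w)+D(y;sh))$. Take $s=2C$ and use (5).

For (8), let $I=\int_{1/2}^1D(y+tw;h)\,dt$. By (5), $I$ is at most a constant times the integral on the right of (8). By (3) and (4), $\int_0^1H(y+tw)[h]\,dt\le CI$. Finally, (3) gives $H(y+\tau h)\preceq C\int_{1/2}^1H(y+\tau h+tw)\,dt$. Evaluating at $h$ and integrating against $(1-\tau)\,d\tau$ gives $D(y;h)\le CI$. □

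### 2.3 Gaussian Averages and the Proximity Measure

For $W\succeq0$ and $\xi\sim N(0,W)$, define
$$G(y,W):=\int_0^1\mathbb E\,D(y;t\xi)\,dt,\qquad S(y,W):=\int_0^1\mathbb E\,H(y+t\xi)\,dt .$$
Both are finite, since (2) implies that $H$ grows at most polynomially. The smoothing error $G$ will be our proximity measure, and $S$ will replace the Hessian. The average over $t$ is needed because a Gaussian vector in high dimension is concentrated near a sphere.

**Lemma 2.4** *Let $\xi\sim N(0,W)$ and $\zeta\sim N(0,W')$ be independent.*

*(a) $G(y,W)\le\mathbb E\,D(y;\xi)\le CG(y,W)$.*

*(b) $c\big(\mathbb E\,D(y;\zeta)+\mathbf{Tr}(S(y,W)W')\big)\le G(y,W+W')-G(y,W)\le\mathbf{Tr}(S(y,W+W')W')$.*

*(c) If $W'\preceq W$, then $G(y,W')\le C\,\mathbf{Tr}(S(y,W)W')$. If $hh^T\preceq W$, then $D(y;h)\le C\,S(y,W)[h]$.*

*(d) $S(y,W)[h]\le C\big(G(y,W)+D(y;h)\big)$.*

*(e) $G(y+h,W)\ge G(y,W)-D(y;h)-C\sqrt{S(y,W)[h]\;G(y,W)}$.*

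**Proof:** Part (a) follows from convexity and (5). Since $\zeta$ has mean zero,
$$G(y,W+W')-G(y,W)=\int_0^1\mathbb E\,D(y+t\xi;t\zeta)\,dt,$$
and (8) gives the lower bound in (b). By convexity and Gaussian integration by parts, the integrand is at most
$$t\,\mathbb E\,\nabla f(y+t\xi+t\zeta)^T\zeta=t^2\,\mathbf{Tr}\big(W'\,\mathbb E\,H(y+t\xi+t\zeta)\big).$$
This gives the upper bound.

For (c), apply (b) to the pair $W-W'$, $W'$ and use (a). When $W'=hh^T$, (5) gives $D(y;h)\le C\,\mathbb E\,D(y;\zeta)$.

Part (d) follows from $H(y+t\xi)[h]\le CD(y+t\xi;h)\le C(D(y;t\xi)+D(y;h))$.

For (e), note that $G(y,W)=\int_0^1\mathbb Ef(y+t\xi)\,dt-f(y)$ and that the first term is convex in $y$. Hence
$$G(y+h,W)-G(y,W)+D(y;h)\ge\int_0^1\mathbb E\big(\nabla f(y+t\xi)-\nabla f(y)\big)^Th\,dt\ge-\int_0^1\mathbb E\,|\xi^TH(y+s\xi)h|\,ds .$$
Apply the Cauchy–Schwarz inequality, and bound $\mathbb E\,H(y+s\xi)[\xi]$ by $CG(y,W)$ using (4) and (a). □

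The algorithm needs $S$ only up to a constant factor. We call $\hat S$ an *estimate* of $S$ if $\frac12S\preceq\hat S\preceq2S$.

**Lemma 2.5** *The mean of $\mathcal O(n^2/\pi)$ independent samples of $H(y+t\xi)$, with $t$ uniform on $[0,1]$, is an estimate of $S(y,W)$ with probability at least $1-\pi$. If $f$ is an explicitly given polynomial, then $S(y,W)$ can be computed exactly with $n^{\mathcal O(1)}$ arithmetic operations.*

**Proof:** See Appendix A.1. □

In the analysis we assume that all estimates are correct. The probability of this event is accounted for in Theorem 3.7.

## 3 A New Newton-Type Method and Its Complexity

Fix a point $x$ and a level $\Delta>0$. The central task is to find, in a given convex set, a vector $y$ with $D(x;y)\le C\Delta$, provided that the set contains a vector $h^*$ with $D(x;h^*)\le\Delta$. We first construct a norm adapted to this task.

### 3.1 Scaling

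**Definition 3.1** *A nonsingular matrix $L$ is a $\kappa$-scaling at $(x,\Delta)$, where $\kappa\ge1$, if $G(x,LL^T)\le\Delta$ and*
$$D(x;h)\le\Delta\quad\Longrightarrow\quad\|L^{-1}h\|^2\le\kappa n .$$

Given $L$ and an estimate $\hat S$ of $S(x,LL^T)$, a *scaling iteration* is the update
$$V=\frac1\Delta L^T\hat SL,\qquad P=V\Big(V+\frac1{4n}I\Big)^{-1},\qquad L_+=L\Big(\big(1+\tfrac\eta4\big)I-\eta P\Big), \tag{9}$$
where $\eta$ is a small constant. It contracts the directions of high curvature and expands the others.

**Lemma 3.2** *There are constants $\eta$ and $\kappa_0$, depending only on $d$ and $\nu$, such that $\mathcal O(\log2\kappa)$ scaling iterations turn a $\kappa$-scaling into a $\kappa_0$-scaling.*

**Proof:** See Appendix A.2. □

A scaling can be reused after a short move.

**Lemma 3.3** *Let $D(h)$ and $D'(h)$ be the remainders of two $(d,\nu)$-self-regular functions at points $x$ and $x'$. Suppose that $\Delta/2\le\Delta'\le\Delta$, and that $D'\le K(D+\Delta)$ and $D\le K(D'+\Delta)$ for some $K\ge1$. If $L$ is a $\kappa_0$-scaling for the first function at $(x,\Delta)$, then $aL$ is a $\kappa$-scaling for the second at $(x',\Delta')$. Here $a$ and $\kappa$ depend only on $d$, $\nu$ and $K$.*

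**Proof:** By (5), for $a\le1$ the smoothing error of the second function with covariance $a^2LL^T$ is at most $CKa^2\Delta$. This is at most $\Delta'$ for small $a$. If $D'(h)\le\Delta'$, then $D(h/2K)\le\Delta$ by convexity, so $\|L^{-1}h\|^2\le4K^2\kappa_0n$. □

Let $L$ be a $\kappa_0$-scaling at $(x,\Delta)$, and let $\hat S$ be an estimate of $S(x,LL^T)$. Define
$$A:=\frac1n(LL^T)^{-1}+\frac1\Delta\hat S. \tag{10}$$
The next lemma is where the exponent $\sigma$ enters.

**Lemma 3.4** *If $D(x;h)\le\Delta$, then $\|h\|_A\le C$. Moreover, let $T\ge n^\sigma$ and $\delta=T^{-3/2}$. If $u_1,\dots,u_k$ are orthonormal with respect to $A$ and $\Pi=\sum_ju_ju_j^T$, then*
$$G(x,\delta^2\Pi)\le C\Delta\,\frac kT .$$

**Proof:** The first claim follows from Definition 3.1 and Lemma 2.4(d). For the second, we have $\Pi\preceq A^{-1}\preceq nLL^T$. So Lemma 2.4(c) gives
$$G(x,\Pi/n)\le\frac Cn\sum_j\hat S[u_j]\le C\Delta\,\frac kn .$$
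By (5) with $s=\delta\sqrt n$,
$$G(x,\delta^2\Pi)\le C\Delta k\big(\delta^2+\delta^dn^{(d-2)/2}\big).$$
Since $n^{(d-2)/2}\le T^{(3d-2)/2}$, both terms in the parentheses are at most $1/T$. □

### 3.2 The Algorithm

Put $F(y):=D(x;y)/\Delta$. This function is $(d,\nu)$-self-regular and nonnegative, with $F(0)=0$ and $\nabla F(0)=0$. **In Sections 3.2 and 3.3 the symbols $D$, $G$ and $S$ refer to $F$.**

The algorithm has constant parameters $\Lambda\ge4$ and $B=C_2\Lambda$. It also uses an integer $T\ge n^\sigma$ with $T=\mathcal O(n^\sigma)$, and $\delta=T^{-3/2}$. These are fixed in Section 3.3. At the current point $y$ we write
$$\phi(w):=T\,D(y;w/T),\qquad \mathcal Q:=\{w\in\mathcal C:\nabla F(y)^Tw\le F(y)+C_1\}.$$

---

**Inner Algorithm**

**Input:** the function $F$; the matrix $A$ of (10); a closed convex set $\mathcal C$.

**begin**

 $y:=0$; $h:=0$; $\Pi:=0$;

 **while** fewer than $T$ advancing steps have been made **do**

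  compute an estimate $\hat S$ of $S(y,\delta^2\Pi)$;

  $h':=\arg\min\{BT\|w-h\|_A^2+\hat S[w]:w\in\mathcal Q\}$;

  $h'':=\arg\min\{BT\|w-h'\|_A^2+\hat S[w]:w\in\mathcal Q,\ \phi(h')+\nabla\phi(h')^T(w-h')\le1\}$;

  $\omega:=BT\|h'-h\|_A^2+BT\|h''-h'\|_A^2+\hat S[h']+\hat S[h'']$;

  $h:=h''$;

  **if** $\omega>4B$ **then** leave $y$ and $\Pi$ unchanged (*null step*);

  **else if** $\phi(h')\le\Lambda$ **then** $y:=y+h'/T$ (*advancing step*);

  **else** $e:=(h'-h'')/T$; $u:=e-\Pi Ae$; $\Pi:=\Pi+uu^T/\|u\|_A^2$ (*widening step*);

 **return** $y$

**end**

---

The algorithm reports *failure* if a quadratic program is infeasible, if $u=0$, or if the iteration count exceeds the bound of Proposition 3.6. The matrix $\Pi$ always has the form in Lemma 3.4, with $k$ equal to the number of widening steps so far.

An iteration uses one round of oracle calls to obtain $\hat S$, $F(y)$ and $\nabla F(y)$, and a second to obtain $\phi(h')$ and $\nabla\phi(h')$. Both quadratic programs have the matrix $BTA+\hat S$. If $\mathcal C$ is a halfspace, they have at most three linear inequalities. One inversion of that matrix and an enumeration of at most eight active sets then solve each of them.

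### 3.3 Estimate of the Proximity after a Step

The constants $c$ and $C$ in the estimates below do not depend on $\Lambda$. An advancing step satisfies
$$F(y+h'/T)=F(y)+\frac{\nabla F(y)^Th'+\phi(h')}T\le\Big(1+\frac1T\Big)F(y)+\frac{C_1+\Lambda}T .$$
There are at most $T$ such steps, so at all times
$$F(y)\le2(C_1+\Lambda)\le C\Lambda. \tag{11}$$

Suppose now that $h^*\in\mathcal C$ and $F(h^*)\le1$. By (7), $h^*\in\mathcal Q$. By (5), (6) and (11),
$$D(y;h^*)\le C\Lambda,\qquad\phi(h^*)\le C\Lambda/T.$$
We take $T\ge C\Lambda$, so that $\phi(h^*)\le1$. Since $\phi$ is convex, $h^*$ is then feasible for both quadratic programs.

Write $\Psi:=G(y,\delta^2\Pi)$ for the current proximity, and $S=S(y,\delta^2\Pi)$. By (6), (11) and Lemma 3.4,
$$\Psi\le C\big(F(y)+G(0,\delta^2\Pi)\big)\le C(\Lambda+k/T).$$
Together with Lemma 2.4(d), this shows that
$$k\le\Lambda T\quad\Longrightarrow\quad\Psi\le C\Lambda\ \text{ and }\ \hat S[h^*]\le C_2\Lambda. \tag{12}$$
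This defines $C_2$, and hence $B$.

**Lemma 3.5** *Suppose that $k\le\Lambda T$ and that $T$ exceeds a constant depending only on $d$ and $\nu$. Then an advancing step decreases $\Psi$ by at most $C\Lambda/T$. In a widening step $u\ne0$, and $\Psi$ increases by at least $c\Lambda/T$.*

**Proof:** In both cases $\omega\le4B$. In an advancing step, $D(y;h'/T)\le\Lambda/T$ and $S[h'/T]\le8B/T^2$. The first claim follows from Lemma 2.4(e) and (12).

Consider a widening step. From $\omega\le4B$ we get
$$\|e\|_A\le2\delta,\qquad S[e]\le16B/T^2. \tag{13}$$
The constraint satisfied by $h''$, together with (7), gives
$$\phi(h')-1\le\nabla\phi(h')^T(h'-h'')\le\tfrac12\phi(h')+C_1T\,D(y;e).$$
Since $\phi(h')>\Lambda\ge4$, it follows that
$$D(y;e)\ge c\Lambda/T. \tag{14}$$

Write $e=e_1+u$, where $e_1=\Pi Ae$ is the $A$-orthogonal projection of $e$ onto the range of $\Pi$. Then $e_1e_1^T\preceq4\delta^2\Pi$. Lemma 2.4(c) and (5) give
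$$D(y;e_1)\le C\,S[e_1]\le C\big(S[e]+S[u]\big).$$
Combining this with (6), (13) and (14), we find
$$\frac{c\Lambda}T\le C\Big(D(y;u)+S[u]+\frac\Lambda{T^2}\Big).$$
For large $T$ the last term can be absorbed on the left. Thus $D(y;u)+S[u]\ge c\Lambda/T$, and in particular $u\neq0$.

The step adds $W'=\delta^2uu^T/\|u\|_A^2$ to the covariance, and $\|u\|_A\le2\delta$. By Lemma 2.4(b) and (5), $\Psi$ increases by at least $c(D(y;u)+S[u])$. □

**Proposition 3.6** *The parameters can be chosen so that the Inner Algorithm stops after $\mathcal O(n^\sigma)$ iterations and has the following properties. Any returned vector satisfies $y\in\mathcal C$ and $F(y)\le C$. If $\mathcal C$ contains a vector $h^*$ with $F(h^*)\le1$, the algorithm does not report failure.*

**Proof:** A returned vector is the mean of $T$ points of $\mathcal C$ and satisfies (11). Now assume that $h^*$ exists.

*Widening steps.* Initially $\Psi=0$. As long as $k\le\Lambda T$, Lemma 3.5 and (12) give
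$$k\,\frac{c\Lambda}T-T\,\frac{C\Lambda}T\le\Psi\le C\Lambda .$$
Hence $k\le C_3T$, where $C_3$ does not depend on $\Lambda$. Choose $\Lambda=\max(4,C_3+1)$. Then let $T$ be the least integer that is at least $n^\sigma$ and meets the two lower bounds imposed above. If $k\le C_3T$, then $k+1\le\Lambda T$, so the estimate applies after the next widening too. By induction, $k\le C_3T$ throughout.

*Null steps.* The first quadratic program is strongly convex and $h^*$ is feasible for it. Therefore
$$BT\|h'-h^*\|_A^2\le BT\|h-h^*\|_A^2-BT\|h'-h\|_A^2-\hat S[h']+\hat S[h^*].$$
The same inequality holds with $(h',h'')$ in place of $(h,h')$. Add these inequalities over all iterations. By (12) and Lemma 3.4,
$$\sum(\omega-2B)\le BT\|h^*\|_A^2\le CBT .$$
A null step contributes more than $2B$ to the sum, and any other step contributes at least $-2B$. So there are at most $CT+T+k=\mathcal O(T)$ null steps. □

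### 3.4 Complexity of the Algorithm

From here on, $D$ again refers to $f$.

**Theorem 3.7** *Let $f$ be $(d,\nu)$-self-regular, let $X$ be closed and convex, and let $x^0\in X$. Suppose we are given $R,\Omega>0$ such that (CO) has a solution within distance $R$ of $x^0$, and*
$$|f(x)-f(x^0)|\le\Omega\quad\text{whenever }\|x-x^0\|\le R.$$
*For $0<\varepsilon\le\Omega/2$, a point $x\in X$ with $f(x)\le\min_Xf+\varepsilon$ is found with probability at least $\frac23$ in*
$$N=\mathcal O\Big(n^{\frac{d-2}{3d-2}}\log\frac\Omega\varepsilon\Big)$$
*iterations. An iteration uses at most two rounds of $\mathcal O(n^2N)$ evaluations of $f,\nabla f,\nabla^2f$, a bounded number of $n\times n$ matrix operations, and at most two convex quadratic programs over a translate of $X$ with three additional linear inequalities. If $X=\mathbb R^n$, these programs reduce to linear systems. If $f$ is an explicitly given polynomial, the algorithm is deterministic.*

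**Proof:** Replace $f$ by $f+\frac\varepsilon{2R^2}\|x-x^0\|^2$. This function is still $(d,\nu)$-self-regular and has a unique minimizer $x^*$ on $X$. It suffices to minimize it to accuracy $\varepsilon/2$.

We maintain $x\in X$ and a bound $\Gamma\ge f(x)-f(x^*)$, starting from $x=x^0$ and $\Gamma=\Omega$. Optimality of $x^*$ gives $D(x^*;x-x^*)\le\Gamma$. By Lemma 2.3, $h^*=x^*-x$ satisfies $D(x;h^*)\le\Delta$, where $\Delta:=C_4\Gamma$ for a constant $C_4\ge1$.

Initially $D(x^0;h)\le3\Omega$ for $\|h\|\le R$, and $D(x^0;h)\ge\varepsilon\|h\|^2/(2R^2)$ for all $h$. By (5), $L=cRn^{-1/2}I$ is therefore a $(C\Omega/\varepsilon)$-scaling. Lemma 3.2 turns it into a $\kappa_0$-scaling in $\mathcal O(\log\frac\Omega\varepsilon)$ iterations.

In each phase we run the Inner Algorithm with
$$\mathcal C=\{h:x+h\in X,\ \nabla f(x)^Th\le-\Gamma/2\}.$$
If $f(x)-f(x^*)\ge\Gamma/2$, then $h^*\in\mathcal C$ by convexity. So failure implies $f(x)-f(x^*)<\Gamma/2$, and in that case we keep $x$. If a vector $y$ is returned, then by (5), for a small constant $s\in(0,1)$,
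$$f(x+sy)\le f(x)-\tfrac s2\Gamma+Cs^2\Gamma\le f(x)-\tfrac s4\Gamma,$$
and we move to $x+sy\in X$. In both cases $\Gamma$ may be replaced by $(1-\frac s4)\Gamma$.

The old and new points satisfy $D(x;x'-x)\le C\Delta$. By Lemma 2.3, the hypotheses of Lemma 3.3 hold with a constant $K$. So $\mathcal O(1)$ scaling iterations restore a $\kappa_0$-scaling.

There are $\mathcal O(\log\frac\Omega\varepsilon)$ phases, each with $\mathcal O(n^\sigma)$ iterations. At most $N$ estimates are computed, and we apply Lemma 2.5 with $\pi=1/(3N)$. □

**Corollary 3.8** *Fix $d$. Given $x^0$, $R$ and $\Omega$ as above, every explicitly given convex polynomial of degree at most $d$ can be minimized over $\mathbb R^n$ to accuracy $\varepsilon\le\Omega/2$ by a deterministic method that solves $\mathcal O(n^{\sigma}\log\frac\Omega\varepsilon)$ linear systems of order $n$ with multiple right-hand sides, and does polynomial additional work per system.*

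## 4 A Path-Following Method for Self-Regular Constraints

We now consider
$$(CP)\qquad\min\{f_0(x):f_i(x)\le0,\ i=1,\dots,m\},$$
where $f_0,\dots,f_m$ are $(d,\nu)$-self-regular. We assume that the feasible set is bounded and contains a strictly feasible point. Let $x(\mu)$ minimize
$$\Phi_\mu(x)=\frac{f_0(x)}\mu-\sum_{i=1}^m\log(-f_i(x)),$$
and put $\Psi(x,\mu)=\Phi_\mu(x)-\Phi_\mu(x(\mu))$. The barrier $\Phi_\mu$ need not be self-concordant. However, it has a self-regular local model.

### 4.1 The Local Model

Let $D_i$ and $D_\Phi$ denote the remainders of $f_i$ and $\Phi_\mu$. At a strictly feasible point $x$, put $\lambda_i=-1/f_i(x)$ and
$$b(h)=\frac{D_0(x;h)}\mu+\sum_{i\ge1}\lambda_iD_i(x;h),\qquad\ell_i(h)=\lambda_i\nabla f_i(x)^Th,\qquad E_{x,\mu}(h)=b(h)+\tfrac12\|\ell(h)\|^2 .$$
By Proposition 2.2, $E_{x,\mu}$ is $(d,\nu)$-self-regular, and it equals its own remainder at $0$.

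Let $s_i=\ell_i(h)+\lambda_iD_i(x;h)$, so that $f_i(x+h)=(1-s_i)f_i(x)$. With $\chi(s)=-s-\log(1-s)$ we have
$$D_\Phi(x;h)=b(h)+\sum_i\chi(s_i). \tag{15}$$
Put $c_0=\frac1{50}$.

**Lemma 4.1** *If $E_{x,\mu}(h)\le c_0$ or $D_\Phi(x;h)\le c_0$, then all $|s_i|\le\frac12$ and*
$$\tfrac13E_{x,\mu}(h)\le D_\Phi(x;h)\le4E_{x,\mu}(h).$$

**Proof:** In either case $\|s-\ell\|\le b\le c_0$. In the first case $\|s\|\le\sqrt{2c_0}+c_0<\frac12$. In the second, $\chi(s_i)\le c_0$ forces $|s_i|\le\frac12$. The inequalities now follow from (15), since $s^2/3\le\chi(s)\le s^2$ on $[-\frac12,\frac12]$. □

**Lemma 4.2** *Let $E_{x,\mu}(x'-x)\le\Delta$ with $0<\Delta\le c_0$, and let $\mu/2\le\mu'\le2\mu$. Then*
$$E_{x',\mu'}(h)\le C\big(E_{x,\mu}(h)+\Delta\big)\quad\text{for all }h .$$
*In particular, $E_{x',\mu'}(x-x')\le C\Delta$.*

**Proof:** Primes denote quantities at $(x',\mu')$. Lemma 4.1 gives $\lambda_i'\le2\lambda_i$. By (6), $b'(h)\le C(b(h)+\Delta)$. By (7) applied to $\pm h$,
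$$\|\ell'(h)\|\le2\|\ell(h)\|+C(b(h)+\Delta).$$
Hence $\|\ell'(h)\|^2\le C\Delta$ whenever $E_{x,\mu}(h)\le\Delta$. For arbitrary $h$, let $t^2=c\Delta/(E_{x,\mu}(h)+\Delta)$. Then $E_{x,\mu}(th)\le\Delta$ by (5). Since $\ell'$ is linear, $\|\ell'(h)\|^2\le C(E_{x,\mu}(h)+\Delta)$. The last claim follows from (5) with $s=-1$. □

### 4.2 Complexity of the Algorithm

**Theorem 4.3** *There is a constant $\tau>0$, depending only on $d$ and $\nu$, with the following property. Suppose that $\Psi(x^0,\mu_0)\le\tau$, that the feasible set of (CP) lies within distance $R$ of $x^0$, and that $|\Phi_{\mu_0}(x^0+h)-\Phi_{\mu_0}(x^0)|\le1$ for $\|h\|\le r$. Given these data and $0<\varepsilon\le m\mu_0$, a feasible $\varepsilon$-optimal point is found with probability at least $\frac23$ in*
$$\mathcal O\Big(\sqrt m\;n^{\sigma}\log\frac{2m\mu_0}\varepsilon+\log\frac{2R}r\Big)$$
*iterations of the kind described in Theorem 3.7 for $X=\mathbb R^n$. For explicitly given polynomials the algorithm is deterministic.*

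**Proof:** *Centering.* Suppose that $\Psi(x,\mu)\le5\tau$, and put $h^*=x(\mu)-x$. We have $D_\Phi(x(\mu);-h^*)=\Psi(x,\mu)$. For small $\tau$, Lemmas 4.1 and 4.2 give $E_{x,\mu}(h^*)\le\Delta:=C\tau$. We take $\tau$ so small that $\Delta$, multiplied by the constant of Lemma 4.2, is at most $c_0$.

Run the Inner Algorithm for $F=E_{x,\mu}/\Delta$ with $\mathcal C=\{h:\nabla\Phi_\mu(x)^Th\le-\tau\}$. If $\Psi(x,\mu)\ge\tau$, then $h^*\in\mathcal C$. So failure implies $\Psi(x,\mu)<\tau$. If a vector $y$ is returned, then for a small constant $t$ we have $E_{x,\mu}(ty)\le Ct^2\Delta\le\Delta$. By Lemma 4.1,
$$\Phi_\mu(x+ty)\le\Phi_\mu(x)-t\tau+Ct^2\tau\le\Phi_\mu(x)-\tfrac t2\tau .$$
We move to $x+ty$ and repeat. After $\mathcal O(1)$ runs the algorithm reports failure, and then $\Psi(x,\mu)<\tau$.

*Updating $\mu$.* We use the usual duality estimate (cf. [5, Section 11.5]). Suppose that $\Psi(x,\mu)\le\tau$. Let $\theta=\sqrt{\tau/m}$ and $\mu_+=\mu/(1+\theta)$. For a feasible point $z$, form $b$ and $s$ at the base point $x(\mu)$ with $h=z-x(\mu)$. Stationarity of $x(\mu)$ gives
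$$f_0(z)-f_0(x(\mu))=\mu\Big(b-\sum_is_i\Big). \tag{16}$$
For strictly feasible $z$ it follows that
$$\Phi_{\mu_+}(z)-\Phi_{\mu_+}(x(\mu))=(1+\theta)b+\sum_i\big(\chi(s_i)-\theta s_i\big).$$
Each summand is at least $\log(1+\theta)-\theta\ge-\theta^2/2$, so the right side is at least $-\tau/2$. For $z=x$, (15) gives $b+\sum\chi(s_i)\le\tau$ and $\|s\|^2\le3\tau$. So the right side is then at most $2\tau+\theta\sqrt{3m\tau}$. Therefore $\Psi(x,\mu_+)\le5\tau$.

Since $s_i\le1$ for feasible $z$, (16) also shows that $f_0(x)$ exceeds the optimal value by at most $2m\mu$. Thus $\mathcal O(\sqrt m\log\frac{2m\mu_0}\varepsilon)$ updates suffice.

*Scalings.* Initially $D_\Phi(x^0;h)\le2$ for $\|h\|\le r$. By convexity and Lemma 4.1, $E_{x^0,\mu_0}(h)\le3c_0$ for $\|h\|\le r/100$. Also, $E_{x^0,\mu_0}(h)\le\Delta$ implies that $x^0+h$ is feasible, and so $\|h\|\le R$. Hence $crn^{-1/2}I$ is a $C(R/r)^2$-scaling, and Lemma 3.2 applies.

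After each change of $x$ or $\mu$, Lemma 4.2 applies in both directions. By Lemmas 3.2 and 3.3, $\mathcal O(1)$ iterations restore a $\kappa_0$-scaling. The probability of an incorrect estimate is bounded as in Theorem 3.7. □

For $d=2$ we have $\sigma=0$, and the main term is the familiar $\sqrt m\log\frac1\varepsilon$ bound for quadratic constraints.

## 5 A Lower Bound with the Same Exponent

An oracle is *local* if its answer at a point depends only on the restriction of $f$ to an arbitrarily small neighborhood of that point. Values and derivatives are examples. In each round, an algorithm chooses up to $Q$ points of $\mathbb R^n$ using the answers from earlier rounds. Its computation is unrestricted.

**Theorem 5.1** *For every $d>2$ there are constants $\nu,c,N_0>0$, depending only on $d$, with the following property. Let $n/\log(2nQ)\ge N_0$, and consider a randomized algorithm that makes at most*
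$$c\Big(\frac n{\log(2nQ)}\Big)^{\sigma}$$
*rounds of at most $Q$ calls to a local oracle. Then there is a strongly convex $(d,\nu)$-self-regular function $f$ for which, with probability at least $\frac78$, the output $\hat y$ satisfies*
$$f(\hat y)-\min f>\tfrac12\big(f(0)-\min f\big).$$

### 5.1 The Construction

We use a chain of $d$-th powers, as in [3], and hide its links by a random rotation and a flat zone around zero, as in [17, 24]. Following [6], a radial term deals with distant queries; a cutoff compensated by a convex penalty also appears in [25]. Here the flat zones grow with $\|y\|$, and the new point is that the result remains self-regular.

Put
$$\vartheta^2=\frac{256\log(2nQ)}n,\qquad T=\lfloor c_1\vartheta^{-2\sigma}\rfloor,\qquad\rho(y)=\sqrt{1+\vartheta^2\|y\|^2},$$
where $c_1<1$ is a small constant. For large $N_0$ we have $T\ge2$, $\vartheta<1$, $T\vartheta^2\le1$ and $T+1\le n/2$.

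Let $v_1,\dots,v_{T+1}$ be a uniformly random orthonormal system, and let $u_j(y)=(v_j-v_{j+1})^Ty$. Fix a smooth function $\varphi\ge0$ with $\varphi(s)=0$ for $|s|\le1$ and $\varphi(s)=|s|^d$ for $|s|\ge2$. For $1\le t\le T$, define
$$f_t(y)=-\gamma v_1^Ty+\sum_{j=1}^t\rho(y)^d\varphi\Big(\frac{u_j(y)}{\rho(y)}\Big)+M\vartheta^{-2}\big(\rho(y)^d-1\big),$$
where $\gamma=K\sqrt{T+1}/\vartheta$ and $K=2^{d/2}M+5$. The hard function is $f=f_T$. Note that $f(0)=0$.

**Lemma 5.2** *There are constants $M\ge1$ and $\nu$, depending only on $d$, such that every $f_t$ is $(d,\nu)$-self-regular and satisfies $\nabla^2f_t\succeq I$.*

**Proof:** See Appendix A.3. □

### 5.2 Proof of Theorem 5.1

For a suitable $c$, the algorithm makes at most $T-1$ rounds. We regard its output as a query in round $T$.

Consider a simulated run in which round $t$ is answered using $f_t$. Given the random choices of the algorithm, the queries of round $t$ depend only on $v_1,\dots,v_t$. Given these vectors, each $v_j$ with $j>t$ is uniform on a unit sphere in a space of dimension at least $n/2$. By concentration on the sphere [4], a query $y$ of round $t$ violates
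$$|v_j^Ty|\le\vartheta\|y\|/4 \tag{17}$$
with probability at most $2e^{-n\vartheta^2/64}=2(2nQ)^{-4}$. There are at most $Qn^2$ such pairs $(y,j)$. So (17) holds for all of them with probability at least $\frac78$.

On this event, $|u_j(y)|<\rho(y)$ for every query $y$ of round $t$ and every $j>t$. Thus $f=f_t$ near these queries, and by induction the true run coincides with the simulated one. In particular, $|v_{T+1}^T\hat y|\le\rho(\hat y)/4$.

Write $\rho=\rho(\hat y)$ and $u_j=u_j(\hat y)$. Then
$$v_1^T\hat y=v_{T+1}^T\hat y+\sum_ju_j\le3T\rho+\sum_{j:\,|u_j|\ge2\rho}|u_j| .$$
Since $|u|^d-\gamma|u|\ge-\gamma^{d/(d-1)}$, we obtain
$$f(\hat y)\ge-3\gamma T\rho-T\gamma^{d/(d-1)}+M\vartheta^{-2}(\rho^d-1).$$
We have $\gamma\le2K\sqrt T/\vartheta$. So both $3\gamma T$ and $T\gamma^{d/(d-1)}$ are at most $\vartheta^{-2}$, provided that
$$6KT^{3/2}\le\vartheta^{-1}\qquad\text{and}\qquad(2K)^dT^{(3d-2)/2}\le\vartheta^{-(d-2)}.$$
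Both conditions hold for small $c_1$. The first uses $3\sigma<1$, and the second is the definition of $\sigma$. Since $\rho\ge1$ and $M\ge1$,
$$f(\hat y)\ge\vartheta^{-2}\big(-\rho-1+\rho^d-1\big)\ge-2\vartheta^{-2}.$$

On the other hand, at $y^*=(\vartheta\sqrt{T+1})^{-1}\sum_jv_j$ all $u_j$ vanish and $\rho^2=2$. Hence
$$f(y^*)=\vartheta^{-2}\big(-K+M(2^{d/2}-1)\big)\le-5\vartheta^{-2}.$$
So the algorithm closes at most two fifths of the initial gap. Averaging over $v_1,\dots,v_{T+1}$ gives a fixed function with the stated property. □

**Remark 5.3** The minimizer of $f$ has norm at most $\gamma\le Cn$. Thus Theorem 3.7 applies with $R=Cn$, $\varepsilon=\vartheta^{-2}$ and $\Omega/\varepsilon=n^{\mathcal O(1)}$, and these data reveal nothing about the $v_j$. It uses $\mathcal O(n^\sigma\log n)$ rounds with $Q$ polynomial in $n$. On this family the two bounds therefore differ by a factor $\mathcal O(\log^{1+\sigma}n)$.

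## 6 Concluding Remarks

We have extended the growth condition of self-regularity to functions of several variables and determined the exponent of $n$ in the number of parallel oracle rounds needed to minimize them. In terms of the growth degree $p=d-1$ of [21], this exponent is $\frac{p-1}{3p+1}$. It is below $\frac13$ for every $p$, whereas general convex functions require at least $\frac12$. No self-concordance is assumed, and only two derivatives are used.

Several questions remain. First, Theorem 5.1 concerns black-box functions. An explicitly given convex polynomial might admit fewer iterations, which would also improve the bounds for $\ell_d$-regression.

Second, we have not tracked the dependence on $d$ and $\nu$, and the constants in our proofs grow at least exponentially with $d$. We have not analyzed bit complexity or tested the method numerically.

Third, we do not claim that the product $\sqrt m\,n^\sigma$ in Theorem 4.3 is optimal.

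Finally, Definition 2.1 extends only the growth degree. A multivariate counterpart of the barrier degree, which allowed the Hessian to be singular at the boundary of a domain, could treat the objective and the barrier in a single analysis.

## Appendix

### A.1 Proof of Lemma 2.5

Let $S=S(y,W)$ and let $S^+$ be its pseudoinverse. Let $z,z'$ be independent standard Gaussian vectors, and define
$$P(z)=\mathbf{Tr}\big(S^+H(y+W^{1/2}z)\big)\ge0,\qquad M_k=\sup_{0\le t\le1}\|P(tz)\|_{L^k}.$$
Each $M_k$ is finite. By (2), $M_1\le C\,\mathbf{Tr}(S^+S)\le Cn$. Applying (3) on the line through $z'$ and $tz$ gives
$$P(tz)\le C\int_0^{1/4}P\big((1-s)z'+stz\big)\,ds .$$
The argument on the right equals $\tau(\varrho z+\sqrt{1-\varrho^2}\,z')$ for some $\tau\le1$ and $0\le\varrho\le\frac13$.

Nelson's hypercontractive inequality [15] (see also [9]) states that, for $\varrho^2\le\frac12$,
$$\big\|\mathbb E_{z'}g(\varrho z+\sqrt{1-\varrho^2}\,z')\big\|_{L^2}\le\|g\|_{L^{3/2}}.$$
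Average over $z'$ and apply this inequality, followed by Hölder's inequality. We get
$$M_2\le CM_{3/2}\le CM_1^{1/3}M_2^{2/3},$$
and hence $M_2\le Cn$.

The Frobenius norm of a positive semidefinite matrix is at most its trace. So the mean $\hat S$ of $N$ samples satisfies
$$\mathbb E\,\big\|(S^+)^{1/2}(\hat S-S)(S^+)^{1/2}\big\|_F^2\le Cn^2/N .$$
Also, $\hat S$ vanishes on the kernel of $S$ almost surely. Markov's inequality proves the first claim.

For a polynomial, let $\mathcal L=\sum_{i,j}W_{ij}\partial_i\partial_j$. The formula for Gaussian moments gives
$$S(y,W)=\sum_{0\le k\le(d-2)/2}\frac{(\mathcal L^kH)(y)}{2^k\,k!\,(2k+1)},$$
which can be evaluated in polynomial time for fixed $d$. □

### A.2 Proof of Lemma 3.2

The update (9) is in the spirit of the fixed-point iterations for Lewis weights and John ellipsoids [16, 20]. Normalize $\Delta=1$, and assume $\eta\le\frac12$. Let $z$ be standard Gaussian, $\xi=Lz$ and $N=\frac14I-P$. Then $L_+z=\xi+\eta LNz$ and $N^2\preceq I$. Write $G=G(x,LL^T)$ and
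$$\bar V=\int_0^1t^2L^T\,\mathbb E\,H(x+t\xi)\,L\,dt\preceq2V.$$
Gaussian integration by parts gives
$$G(x,L_+L_+^T)=G+\eta\,\mathbf{Tr}(N\bar V)+\int_0^1\mathbb E\,D(x+t\xi;t\eta LNz)\,dt. \tag{18}$$

By convexity,
$$\mathbf{Tr}\,\bar V=\int_0^1\mathbb E\,\big(\nabla f(x+t\xi)-\nabla f(x)\big)^Tt\xi\,dt\ge G .$$
Moreover, $\mathbf{Tr}((I-P)\bar V)\le2\,\mathbf{Tr}((I-P)V)\le\frac12$, because $(I-P)V\preceq\frac1{4n}I$. Since $N=-\frac34I+(I-P)$, we get $\mathbf{Tr}(N\bar V)\le-\frac34G+\frac12$.

By (5) and (6), the last term of (18) is at most $C\eta^2\big(G+G(x,LN^2L^T)\big)$. By Lemma 2.4(b), $G(x,\cdot)$ is monotone, so this is at most $C\eta^2G$. Choose $\eta$ with $C\eta\le\frac14$. Then
$$G(x,L_+L_+^T)\le\big(1-\tfrac\eta2\big)G+\tfrac\eta2\le1 .$$

For $p\in[0,1]$ we have $(1+\frac\eta4-\eta p)^{-2}\le(1+\frac\eta4)^{-2}+8p$. Also $P\preceq4nV$. If $D(x;h)\le1$, then $\hat S[h]\le C$ by Lemma 2.4(d). Therefore
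$$\|L_+^{-1}h\|^2\le\big(1+\tfrac\eta4\big)^{-2}\|L^{-1}h\|^2+32n\,\hat S[h]\le\Big(\big(1+\tfrac\eta4\big)^{-2}\kappa+C\Big)n .$$
So $\kappa$ falls below a constant $\kappa_0$ after $\mathcal O(\log2\kappa)$ iterations. □

### A.3 Proof of Lemma 5.2

Let
$$g(y)=\sum_{j\le t}|u_j(y)|^d+M\vartheta^{-2}\rho(y)^d .$$
Since $\rho(y)=\|(1,\vartheta y)\|$, Proposition 2.2 shows that $g$ is $(d,\nu_0(d))$-self-regular. Direct differentiation gives $\nabla^2g\succeq Md\rho^{d-2}I$.

The function $\beta(s)=\varphi(s)-|s|^d$ is twice continuously differentiable and vanishes outside $[-2,2]$. Hence $\Theta(u,r)=r^d\beta(u/r)$, for $r>0$, has first partial derivatives bounded by $Cr^{d-1}$ and second partial derivatives bounded by $Cr^{d-2}$. Here $C$ depends only on $d$.

Up to an affine function, $f_t-g=\sum_{j\le t}\Theta(u_j,\rho)$. We have $\|\nabla\rho\|\le\vartheta$ and $0\preceq\nabla^2\rho\preceq\vartheta^2\rho^{-1}I$. The chain rule gives
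$$\big|\nabla^2(f_t-g)[h]\big|\le C\rho^{d-2}\sum_{j\le t}\big(u_j(h)^2+\vartheta^2\|h\|^2\big)\le5C\rho^{d-2}\|h\|^2,$$
because $\sum_ju_j(h)^2\le4\|h\|^2$ and $T\vartheta^2\le1$.

Choose $M\ge1$ with $Md\ge10C$. Then
$$\tfrac12\nabla^2g\preceq\nabla^2f_t\preceq\tfrac32\nabla^2g .$$
In particular $\nabla^2f_t\succeq I$, and Proposition 2.2(ii) gives the claim with $\nu=3\nu_0(d)$. □
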